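# Optimal LP-rounding for Disjoint Restricted Shortest Paths: Trading Paths for Budget Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed graph with $q$ nonnegative cost functions on its edges and a budget for each. We look for $k$ edge-disjoint $st$-paths whose total costs respect the budgets. The case $q=2$, with one cost and one delay, is the setting of the $k$-disjoint restricted shortest path (kRSP) problem. For this case Guo rounded the natural linear program (LP) to $k$ paths that exceed each budget by a factor of at most 2. We ask how much of the violation can be removed by giving up some of the paths.

This paper gives the exact answer for every $q$. If the LP is feasible, then there are $k-q+1$ disjoint paths that violate no budget. More generally, if budget $j$ is multiplied by $\rho_j>0$, then there are $\lfloor\theta(k-\sum_j1/\rho_j)\rfloor+1$ disjoint paths within the new budgets, where $\theta=\min\{1,\rho_1,\dots,\rho_q\}$ and a negative number is read as 0. For every choice of the parameters, feasibility of the LP guarantees no larger number. The paths can be computed in polynomial time for fixed $q$, with $k$ part of the input. As a consequence, a fractional bipartite matching with profits in $[0,1]$ can be rounded under $q$ nonnegative budget constraints with a loss of at most $q$ in profit. This is optimal and improves the known bound $7q/3$.

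**Keywords:** LP rounding, flow theory, disjoint restricted shortest paths, multiple budgets, fixed point theorem.

## 1 Introduction

This paper studies the following version of kRSP with several budgets.

**Definition 1.** *(The $k$ disjoint multi-budget paths problem) We are given a directed graph $G=(V,E)$, distinct vertices $s,t$, cost functions $c_1,\dots,c_q:E\to\mathbb R_0^+$ and budgets $B_1,\dots,B_q\in\mathbb R_0^+$. The task is to find $k$ edge-disjoint $st$-paths $P_1,\dots,P_k$ with $\sum_i c_j(P_i)\le B_j$ for every $j$.*

Parallel edges are allowed and loops are not. We write $n=|V|$ and $m=|E|$, and "disjoint" means edge-disjoint. Running times refer to rational input. For a vector $\rho=(\rho_1,\dots,\rho_q)$ of positive numbers, a set of disjoint $st$-paths is *$\rho$-feasible* if its total $c_j$-cost is at most $\rho_jB_j$ for every $j$.

A fractional solution cannot always be rounded without a concession. Guo [9] keeps all $k$ paths and concedes a factor in the budgets. When the budgets are hard limits and the paths provide redundancy, one may prefer to concede a few paths. This leads to our question: *if the LP is feasible for $k$ paths, how many $\rho$-feasible paths must exist?*

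### 1.1 Related Work

For kRSP, Guo [9] studied the fractional edges of a basic LP solution and obtained the bifactor ratio $(2,2)$. He refined it to $(\alpha,2-\alpha)$, where $\alpha$ depends on the output. Guo, Liao, Shen and Li [10] obtained the ratio $(1+\epsilon,2+\epsilon)$. Zhao, Tao and Xiao [13] recently gave an FPTAS for every fixed $k$. They also showed that, with two binary-encoded budgets besides the objective, no polynomial-time constant-factor approximation respects all budgets unless P = NP.

The closest result on paths is due to Sun et al. (2026). As reported in [13, Section 1.1], they find $k-1$ disjoint paths that obey the delay bound and cost no more than the optimum for $k$ paths. This corresponds to $q=2$ and $\rho=(1,1)$ here.

For more budgets, the closest results concern matchings with profits in $[0,1]$. Berger, Bonifaci, Grandoni and Schäfer [4] handled one budget with an additive loss of 2, using Lagrangian relaxation and the gasoline lemma. Chekuri, Vondrák and Zenklusen [5] gave randomized approximation schemes for a fixed number of budgets. Grandoni, Ravi, Singh and Zenklusen [8] satisfied $q$ budgets with an additive loss of $O(q^2)$. For bipartite graphs, a recent manuscript [2] reduces the loss to $7q/3$, in polynomial time for fixed $q$. We quote this bound from [3, Section 1.2].

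A continuous relative of our result is the theorem of Stromquist and Woodall [12]. Given $q\ge2$ nonatomic measures on a circle, it finds $q-1$ arcs that together carry the same prescribed fraction of each measure.

### 1.2 Our Technique and Results

We first show that feasibility of the LP guarantees $k-q+1$ disjoint paths within all budgets (Theorem 3). We then show that the number of $\rho$-feasible paths it guarantees is exactly $\max\{N,0\}$ (Theorems 9 and 10), where

$$N=\Big\lfloor\theta\Big(k-\sum_{j=1}^q\frac1{\rho_j}\Big)\Big\rfloor+1,\qquad \theta=\min\{1,\rho_1,\dots,\rho_q\}.\tag{1}$$

In particular, if $r<\min\{k,q\}$ paths are given up, the best common violation factor is $q/(r+1)$. For bipartite matching we obtain the optimal additive loss $q$ (Corollary 12). All algorithms are deterministic and polynomial for fixed $q$. Optimality is always meant relative to the LP, and is not a hardness statement.

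The proof attaches a price to each budget. For every price vector we define a set of vectors that are almost integral flows and are almost as cheap, at these prices, as a minimum cost flow. We allow one unit of defect for each independent tie that the prices create. After a perturbation there are at most $q-1$ such ties, because the normalized prices have $q-1$ degrees of freedom. The main step is to show that our sets are contractible. A fixed point theorem then yields prices at which one member of the set meets all budgets at once.

The price adjustment follows the classical argument for market equilibria [6], and Lemma 5 extends the gasoline argument of [4] from one cycle to an arbitrary graph. Allowing one defect per non-tree edge was suggested by the theory of break divisors [1], although no result of that theory is used.

Section 2 gives the rounding algorithm and states the key lemma. Section 3 proves the lemma. Section 4 derives the exact trade-off and its consequences. Section 5 concludes.

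## 2 An Algorithm for $k-q+1$ Paths within All Budgets

Let $\delta^+(v)$ and $\delta^-(v)$ be the sets of edges leaving and entering $v$. For $x\in\mathbb R^E$, put

$$\mathrm{ex}_x(v)=\sum_{e\in\delta^-(v)}x_e-\sum_{e\in\delta^+(v)}x_e,\qquad c_j(x)=\sum_{e\in E}c_j(e)x_e .$$

We identify an edge set with its incidence vector. The LP asks for $x\in[0,1]^E$ with

$$\mathrm{ex}_x(v)=\begin{cases}-k&v=s,\\ k&v=t,\\ 0&\text{otherwise,}\end{cases}\qquad c_j(x)\le B_j\quad(j=1,\dots,q).\tag{2}$$

The key lemma holds for every integral excess vector. Its proof is given in the next section.

**Lemma 2.** *Let a directed graph $(V,E)$ have $q\ge1$ nonnegative cost functions, and let $x\in[0,1]^E$ be such that $\mathrm{ex}_x$ is integral. Then there is $F\subseteq E$ with $c_j(F)\le c_j(x)$ for all $j$ and*

$$\sum_{v\in V}\max\{0,\ \mathrm{ex}_x(v)-\mathrm{ex}_F(v)\}\le q-1.\tag{3}$$

As in [9], a basic solution has few independent fractional cycles. This allows us to find such a set $F$ by enumeration. Below, $\mathbf 1_v$ denotes the unit vector of $v$.

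---

**Algorithm 1.** Rounding without budget violation.

**Input:** An instance with integral $k\ge q$ for which LP (2) is feasible.
**Output:** $k-q+1$ disjoint $st$-paths.

1. Compute a basic feasible solution $\chi$ of LP (2). Let $E_1=\{e:\chi_e=1\}$ and $E_{res}=\{e:0<\chi_e<1\}$.
2. Choose a maximal forest $T$ of $(V,E_{res})$, ignoring directions.
3. **For** each $J\subseteq E_{res}\setminus T$ and each sequence $u_1,v_1,\dots,u_{q-1},v_{q-1}$ of vertices, with repetitions allowed, **do**
   - (a) Find the set $T'\subseteq T$, if there is one, such that $F=E_1\cup J\cup T'$ satisfies $\mathrm{ex}_F=\mathrm{ex}_\chi+\sum_i(\mathbf 1_{u_i}-\mathbf 1_{v_i})$.
   - (b) **If** $T'$ exists and $c_j(F)\le B_j$ for all $j$, **then** return $k-q+1$ disjoint $st$-paths in $F$.

---

**Theorem 3.** *If $k\ge q$ is an integer and LP (2) is feasible, then Algorithm 1 returns $k-q+1$ disjoint $st$-paths that respect every budget. Its running time is $2^qn^{2q-2}$ times a polynomial in the input length.*

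*Proof.* The vectors $z$ supported on $E_{res}$ with $\mathrm{ex}_z=0$ form a space of dimension $|E_{res}\setminus T|$. If this dimension exceeded $q$, some nonzero such $z$ would have $c_j(z)=0$ for all $j$. Then $\chi\pm\eta z$ would be feasible for small $\eta>0$, although $\chi$ is basic. Hence there are at most $2^q$ choices of $J$. A vector supported on a forest is determined by its excesses, so Step 3(a) can be carried out by removing leaves. This gives the running time.

Apply Lemma 2 to the restriction of $\chi$ to $E_{res}$, whose excess vector $\mathrm{ex}_\chi-\mathrm{ex}_{E_1}$ is integral. Adding $E_1$ to the resulting set gives a set $F$ within all budgets. The integer vector $\mathrm{ex}_F-\mathrm{ex}_\chi$ has sum zero, and its negative entries sum to at least $-(q-1)$. It therefore has the form tested in Step 3(a), so some trial succeeds.

Finally, let $F$ be the set of any successful trial. For every $X\subseteq V$ with $t\in X$ and $s\notin X$, the number of edges of $F$ entering $X$ is at least

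$$\sum_{v\in X}\mathrm{ex}_F(v)\ge k-(q-1).$$

By Menger's theorem, $F$ contains $k-q+1$ disjoint $st$-paths, and a maximum flow computation finds them. They respect the budgets because costs are nonnegative. ∎

## 3 Proof of Lemma 2

In this section, paths, cycles and components refer to the underlying undirected multigraph. Two edges with the same ends form a cycle. Put $b=\mathrm{ex}_x$ and

$$P=\{z\in[0,1]^E:\mathrm{ex}_z=b\}.$$

This polytope contains $x$, and its vertices are integral by total unimodularity.

Fix $\epsilon>0$. Choose $2qm$ numbers

$$\tilde c_j(e)\in(c_j(e),\,c_j(e)+\epsilon),\qquad \gamma_j(e)\in(0,\epsilon)$$

that are algebraically independent over $\mathbb Q$. They are used only in this proof. Let $\Delta=\{\lambda\in\mathbb R^q:\lambda\ge0,\ \sum_j\lambda_j=1\}$ be the set of price vectors. The following definitions depend on a given $\lambda\in\Delta$.

**Free edges and heights.** Put $w=\sum_j\lambda_j\tilde c_j$ and $g=\sum_j\lambda_j\gamma_j$, so that $w(e)>0$ and $0<g(e)<\epsilon$. Let $\Phi$ be the face of $P$ on which $w$ is minimized. An edge is *free* if its coordinate is not constant on $\Phi$, and $H$ denotes the set of free edges. Every other edge has a *fixed value* on $\Phi$, which is 0 or 1.

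Every free edge is fractional at some point of $\Phi$. By complementary slackness there is $\pi:V\to\mathbb R$ with

$$w(e)=\pi(\mathrm{head}\,e)-\pi(\mathrm{tail}\,e)\qquad(e\in H).\tag{4}$$

Take any $\pi$ satisfying (4). The *height* of $e\in H$ is

$$h(e)=\pi(\mathrm{head}\,e)+g(e).$$

It exceeds the value of $\pi$ at both ends of $e$. For $\tau\in\mathbb R$, let $H_\tau=\{e\in H:h(e)\le\tau\}$.

**Clusters and marked edges.** A *cluster* is a component of $(V,H_\tau)$ for some $\tau$. We regard a cluster $Z$ as a subgraph, with vertex set $V(Z)$ and edge set $E(Z)$. Every single vertex is a cluster. An edge $e\in H$ is *marked* if it lies on a cycle of $H_{h(e)}$, and $U$ denotes the set of marked edges.

Equation (4) determines $\pi$ up to one additive constant on each component of $(V,H)$. Thus the clusters and $U$ depend only on $\lambda$.

**The set $K(\lambda)$.** For $y\in[0,1]^E$, put

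$$\mathrm{out}_e(y)=\lceil y_e\rceil,\qquad \mathrm{in}_e(y)=\begin{cases}1&e\in U,\\ \lfloor y_e\rfloor&e\notin U.\end{cases}$$

So an unmarked fractional edge takes a unit from its tail and delivers nothing, while a marked edge always delivers a unit. The *surplus* of a subgraph $Z$ is

$$\sigma(Z,y)=\sum_{\substack{e\notin E(Z)\\ \mathrm{head}\,e\in V(Z)}}\mathrm{in}_e(y)\ -\sum_{\substack{e\notin E(Z)\\ \mathrm{tail}\,e\in V(Z)}}\mathrm{out}_e(y)\ -\sum_{v\in V(Z)}b(v).\tag{5}$$

Summing (5) over the single vertices of $Z$ gives the identity

$$\sigma(Z,y)=\sum_{v\in V(Z)}\sigma(v,y)+\sum_{e\in E(Z)}\big(\mathrm{out}_e(y)-\mathrm{in}_e(y)\big).\tag{6}$$

Let $K(\lambda)$ be the set of all $y\in[0,1]^E$ that take the fixed values outside $H$ and satisfy $\sigma(Z,y)\ge0$ for every cluster $Z$.

Every vertex $z$ of $\Phi$ lies in $K(\lambda)$, since $\mathrm{out}_e(z)=z_e$, $\mathrm{in}_e(z)\ge z_e$ and $\mathrm{ex}_z=b$. The value (5) is constant on the relative interior of each face of the cube. It does not decrease when a fractional coordinate is changed to 0 or 1. Hence $K(\lambda)$ is a nonempty *cubical complex*, by which we mean a union of closed faces of the cube.

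We prove four lemmas about these objects. The first is the source of the number $q-1$.

**Lemma 4.** *For every $\lambda\in\Delta$ we have $|U|\le q-1$.*

*Proof.* Group the marked edges into classes, two edges being in the same class if they have the same height and lie in the same component of $(V,H)$. Choose a representative in each class. To each marked edge we assign a vector in $\mathbb Z^E\times\mathbb Z^E$ that is orthogonal to $(w,g)$.

- For a representative $f$, let $z^f$ be the signed incidence vector of a cycle through $f$ in $H_{h(f)}$. By (4), $w(z^f)=0$. Assign $(z^f,0)$ to $f$.
- For another edge $e$ in the class of $f$, let $z^e$ be the signed incidence vector of a path in $H$, possibly empty, from $\mathrm{head}\,f$ to $\mathrm{head}\,e$. By (4) and $h(e)=h(f)$, we have $w(z^e)=g(f)-g(e)$. Assign $(z^e,\mathbf 1_e-\mathbf 1_f)$ to $e$.

These vectors are linearly independent. In a linear dependency, the second block forces the coefficient of every non-representative to vanish. If some representative had a nonzero coefficient, choose a highest such representative $f$. The other such representatives in its component are strictly lower, so none of their cycles contains $f$. Then coordinate $f$ of the first block would not cancel.

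Suppose that $|U|\ge q$. Take $q$ of these vectors as the columns of an integer matrix $Y$, which has rank $q$. Let $C$ be the $q\times2m$ matrix with rows $(\tilde c_j,\gamma_j)$. Then $\lambda^{\mathsf T}CY=0$, so $\det(CY)=0$.

This determinant is a polynomial with integer coefficients in the entries of $C$. It is not the zero polynomial, since $\det(Y^{\mathsf T}Y)>0$. This contradicts algebraic independence. ∎

**Lemma 5.** *Let $y\in K(\lambda)$. Then $F=\{e:y_e=1\}$ satisfies (3), and $w(y)\le w(x)+m\epsilon$.*

*Proof.* For each vertex $v$, the inequality $\sigma(v,y)\ge0$ gives

$$b(v)\le\mathrm{ex}_F(v)+|U\cap\delta^-(v)|.$$

Together with Lemma 4, this proves (3).

For the cost bound, write $\sigma_v=\sigma(v,y)$ and $\kappa_e=\mathrm{out}_e(y)-\mathrm{in}_e(y)$. We have $|\kappa_e|\le1$, and $\kappa_e=0$ outside $H$. Let $a=\lceil y\rceil$, rounded coordinatewise. Then

$$\mathrm{ex}_a(v)-b(v)=\sigma_v+\sum_{e\in\delta^-(v)}\kappa_e .$$

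Let $z$ be a vertex of $\Phi$. Since $a-z$ is supported on $H$, equation (4) gives

$$w(a)-w(z)=\sum_v\pi(v)\big(\mathrm{ex}_a(v)-b(v)\big)\le W+m\epsilon,\tag{7}$$

where

$$W=\sum_v\pi(v)\sigma_v+\sum_{e\in H}h(e)\kappa_e .$$

To bound $W$, define

$$\varphi(\tau)=\sum_{v:\ \pi(v)\le\tau}\sigma_v+\sum_{e\in H_\tau}\kappa_e .$$

Both ends of every edge of $H_\tau$ lie in $\{v:\pi(v)\le\tau\}$, so this vertex set is a union of components of $(V,H_\tau)$. By (6), $\varphi(\tau)$ is the sum of their surpluses. Hence $\varphi(\tau)\ge0$ for all $\tau$.

Choose $\tau^*$ above all heights and all values of $\pi$. Applying (5) and (6) to the whole graph gives $\varphi(\tau^*)=-\sum_vb(v)=0$. Therefore

$$0\le\int_{-\infty}^{\tau^*}\varphi(\tau)\,d\tau=\sum_v(\tau^*-\pi(v))\sigma_v+\sum_{e\in H}(\tau^*-h(e))\kappa_e=-W.$$

By (7) and the optimality of $z$, we obtain $w(y)\le w(a)\le w(z)+m\epsilon\le w(x)+m\epsilon$. ∎

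**Lemma 6.** *For every $\lambda\in\Delta$, all $\lambda'\in\Delta$ sufficiently close to $\lambda$ satisfy $K(\lambda')\subseteq K(\lambda)$.*

*Proof.* Primes denote the objects defined by $\lambda'$. For $\lambda'$ close to $\lambda$, every vertex of $P$ that is not optimal for $w$ is not optimal for $w'$ either. Thus $\Phi'\subseteq\Phi$ and $H'\subseteq H$, and the fixed values outside $H$ are the same for both price vectors.

Fix $\pi$, and normalize $\pi'$ to agree with $\pi$ at one vertex of each component of $(V,H')$. Summing (4) along paths in $H'$ gives

$$|h'(e)-h(e)|\le n\|w'-w\|_\infty+\|g'-g\|_\infty\qquad(e\in H').$$

Hence, for $\lambda'$ close enough to $\lambda$,

$$h(e)<h(f)\ \Longrightarrow\ h'(e)<h'(f)\qquad(e,f\in H').$$

This has two consequences. First, an edge that is highest on a cycle of $H'$ with respect to $h'$ is also highest on it with respect to $h$. So $U'\subseteq U$, and therefore $\mathrm{in}'_e\le\mathrm{in}_e$ for all $e$. Second, for every $\tau$ there is $\tau'$ with $H_\tau\cap H'=H'_{\tau'}$.

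Now let $y\in K(\lambda')$, and let $Z$ be a cluster for $\lambda$. By the second consequence, the components $Z_1,\dots,Z_l$ of $(V(Z),E(Z)\cap H')$ are clusters for $\lambda'$. Each $e\in E(Z)\setminus H'$ has integral $y_e$ and is not in $U'$, so $\mathrm{out}_e(y)=\mathrm{in}'_e(y)$. Using (5) and then (6), we get

$$\sigma(Z,y)\ge\sigma'(Z,y)=\sum_{i=1}^l\sigma'(Z_i,y)\ge0 .$$

Hence $y\in K(\lambda)$. ∎

**Lemma 7.** *For every $\lambda\in\Delta$, the complex $K(\lambda)$ is contractible.*

*Proof.* List the free edges as $e_1,\dots,e_l$ in order of nondecreasing height. Let $K_i$ be the projection of $K(\lambda)$ onto the coordinates $e_{i+1},\dots,e_l$. Each $K_i$ is a cubical complex, $K_0$ is a copy of $K(\lambda)$, and $K_l$ is a point. It suffices to show that $K_{i-1}$ is homotopy equivalent to $K_i$.

Fix $i$ and write $e=e_i$. Listing the coordinate of $e$ first, put

$$L_0=\{u:(0,u)\in K_{i-1}\},\qquad L_1=\{u:(1,u)\in K_{i-1}\}.$$

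We claim that

$$K_{i-1}=(\{0\}\times L_0)\ \cup\ \big([0,1]\times(L_0\cap L_1)\big)\ \cup\ (\{1\}\times L_1).\tag{8}$$

Because $K_{i-1}$ is a cubical complex, the inclusion $\subseteq$ holds. For the reverse inclusion it is enough to show that $(\frac12,u)\in K_{i-1}$ whenever $u\in L_0\cap L_1$. Choose $y^0,y^1\in K(\lambda)$ that both project to $u$, with $y^0_e=0$ and $y^1_e=1$. They agree outside $\{e_1,\dots,e_i\}$. There are two cases.

1. *The edge $e$ is marked.* Changing $y^1_e$ to $\frac12$ changes neither $\mathrm{out}_e$ nor $\mathrm{in}_e$. So the resulting point lies in $K(\lambda)$.

2. *The edge $e$ is not marked.* Let $A$ be the vertex set of the component of $(V,\{e_1,\dots,e_{i-1}\})$ that contains the tail of $e$. The head of $e$ is outside $A$, since otherwise $e$ would lie on a cycle of $H_{h(e)}$.

   Define $y$ as follows. Put $y_e=\frac12$, let $y$ agree with $y^1$ on those edges among $e_1,\dots,e_{i-1}$ that lie inside $A$, and let $y$ agree with $y^0$ elsewhere. Then
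   $$\mathrm{out}_e(y)=1=\mathrm{out}_e(y^1),\qquad \mathrm{in}_e(y)=0=\mathrm{in}_e(y^0).$$
   Thus every term of (5) that belongs to a vertex in $A$ has the same value at $y$ as at $y^1$. Every term that belongs to a vertex outside $A$ has the same value at $y$ as at $y^0$.

   Let $Z$ be a component of $(V,H_\tau)$. If $\tau<h(e)$, then $H_\tau\subseteq\{e_1,\dots,e_{i-1}\}$, so $V(Z)$ lies inside $A$ or is disjoint from $A$. Accordingly, $\sigma(Z,y)$ equals $\sigma(Z,y^1)$ or $\sigma(Z,y^0)$.

   If $\tau\ge h(e)$, then each of $e_1,\dots,e_i$ either belongs to $E(Z)$ or has no end in $V(Z)$. None of them occurs in (5), so $\sigma(Z,y)=\sigma(Z,y^0)$. Hence all clusters have nonnegative surplus, and $y\in K(\lambda)$.

This proves (8), which also gives $K_i=L_0\cup L_1$.

For a CW complex $L$ with a subcomplex $L'$, the space $[0,1]\times L$ strongly deformation retracts onto $(\{0\}\times L)\cup([0,1]\times L')$ [11, Proposition 0.16]. Take $L'=L_0\cap L_1$. Apply this fact to $L_0$, and apply it to $L_1$ with the interval reversed. Both deformations fix $[0,1]\times L'$, which is the intersection of their domains. By (8), they combine into a deformation retraction of $[0,1]\times K_i$ onto $K_{i-1}$. ∎

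We now use the following special case of the fixed point theorem for maps with acyclic values.

**Theorem 8** (Eilenberg and Montgomery [7]). *Let $X$ be a nonempty compact convex subset of a Euclidean space. Let $\Psi$ assign to each point of $X$ a nonempty compact contractible polyhedron contained in $X$, not necessarily convex. If the graph of $\Psi$ is closed, then $\xi\in\Psi(\xi)$ for some $\xi\in X$.*

*Proof of Lemma 2.* For $y\in[0,1]^E$, let $\Lambda(y)$ be the face of $\Delta$ on which $\sum_j\lambda_j(\tilde c_j(y)-\tilde c_j(x))$ is maximized. The map $\Lambda$ has a closed graph by continuity. The map $K$ has a closed graph by Lemma 6, because each $K(\lambda)$ is closed. By Lemma 7, the map

$$\Psi(\lambda,y)=\Lambda(y)\times K(\lambda)$$

on $\Delta\times[0,1]^E$ satisfies the assumptions of Theorem 8. So there are $\lambda$ and $y$ with $\lambda\in\Lambda(y)$ and $y\in K(\lambda)$. Lemma 5 gives

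$$\max_j\big(\tilde c_j(y)-\tilde c_j(x)\big)=w(y)-w(x)\le m\epsilon .$$

By the same lemma, $F=\{e:y_e=1\}$ satisfies (3). Moreover, for every $j$,

$$c_j(F)\le\tilde c_j(y)\le\tilde c_j(x)+m\epsilon\le c_j(x)+2m\epsilon .$$

There are finitely many edge sets, so one set $F$ occurs for arbitrarily small $\epsilon$. This set has $c_j(F)\le c_j(x)$ for all $j$. ∎

## 4 The Exact Trade-off between Paths and Violation

Algorithm 1 gives up $q-1$ paths. When some violation is allowed, we spend the extra budget on fractional flow through artificial edges that are too expensive to be chosen integrally. This flow absorbs part of the loss. In this section, the value $k$ in LP (2) may be any positive real number.

---

**Algorithm 2.** Rounding with prescribed factors.

**Input:** An instance for which LP (2) is feasible, and factors $\rho_1,\dots,\rho_q>0$.
**Output:** $\max\{N,0\}$ disjoint $st$-paths, with $N$ and $\theta$ as in (1).

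1. **If** $N\le0$, **then** return the empty set.
2. For each $j$, choose $M_j>\rho_jB_j$ such that no subset of $E$ has $c_j$-cost strictly between $\rho_jB_j$ and $M_j$. For costs with common denominator $Q$, take $M_j=(\lfloor Q\rho_jB_j\rfloor+1)/Q$.
3. For each $j$, add an edge $f_j$ from $s$ to $t$ with $c_j(f_j)=M_j$ and all other costs 0.
4. Run Algorithm 1 on the enlarged graph with flow value $N+q-1$ and budgets $B'_j=\theta B_j+(1-\theta/\rho_j)M_j$. Return its paths.

---

**Theorem 9.** *If LP (2) is feasible, then Algorithm 2 returns a $\rho$-feasible set of $\max\{N,0\}$ paths. It runs in polynomial time for fixed $q$.*

*Proof.* Assume $N\ge1$, and let $x$ be feasible for LP (2). Send $\theta x$ on $E$ and $1-\theta/\rho_j\in[0,1)$ on each $f_j$. This flow respects the capacities and the budgets $B'_j$. Its value is

$$\theta\Big(k-\sum_j\frac1{\rho_j}\Big)+q\ \ge\ N+q-1.$$

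Scaling it down shows that the LP in Step 4 is feasible. By Theorem 3, we obtain $N$ disjoint paths within the budgets $B'_j$.

The number $B'_j$ is a convex combination of $\rho_jB_j$ and $M_j$, with positive weight $\theta/\rho_j$ on the former. Hence $B'_j<M_j$, and the paths avoid every $f_j$. Their edges form a subset of $E$ of $c_j$-cost less than $M_j$, so this cost is at most $\rho_jB_j$. The running time follows from Theorem 3. ∎

**Theorem 10.** *For every $q\ge1$, $k>0$ and $\rho_1,\dots,\rho_q>0$, there is an instance in which LP (2) is feasible and every $\rho$-feasible set has at most $\max\{N,0\}$ paths.*

*Proof.* All edges go from $s$ to $t$, and all budgets equal 1. The edges can be subdivided if a simple graph is wanted.

A *$j$-bundle of value $\nu>0$* consists of $\lceil\nu\rceil$ edges, each with $c_j$-cost $1/\nu$ and all other costs 0. It carries a fractional flow of value $\nu$ within budget $j$. A $\rho$-feasible set uses at most $\lfloor\rho_j\nu\rfloor$ of its edges, and so uses none if $\nu<1/\rho_j$. Put $S=\sum_j1/\rho_j$, and let $\eta>0$ be sufficiently small.

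1. *Suppose $k<S$.* For each $j$, take a $j$-bundle of value $k/(S\rho_j)$. The total value is $k$, and no edge can be used.

2. *Suppose $k\ge S$ and $\theta=1$.* For each $j$, take a $j$-bundle of value $1/\rho_j-\eta$. Add $N$ edges with all costs 0. Since $k-S<N$, these edges can carry the remaining flow $k-S+q\eta$. They are the only edges that can be used.

3. *Suppose $k\ge S$ and $\theta<1$, say $\theta=\rho_1$.* For each $j\ge2$, take a $j$-bundle of value $1/\rho_j-\eta$. Add a 1-bundle of the remaining value $\nu=k-S+1/\theta+(q-1)\eta$. Only this bundle can be used, and
$$\rho_1\nu=\theta(k-S)+1+\theta(q-1)\eta<N+1.\qquad∎$$

**Corollary 11.** *Let $0\le r<k$ be integers, and let all $\rho_j\ge1$. Feasibility of LP (2) guarantees a $\rho$-feasible set of $k-r$ paths if and only if*

$$\sum_{j=1}^q\frac1{\rho_j}\le r+1 .$$

*If also $r<q$, then the smallest common factor that guarantees $k-r$ paths is $q/(r+1)$.*

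*Proof.* For $\theta=1$, the displayed condition is equivalent to $N\ge k-r$, so Theorems 9 and 10 give the first statement. For $r<q$, the common factor $q/(r+1)$ is at least 1 and satisfies the condition. Any smaller positive common factor gives $\theta(k-\sum_j1/\rho_j)<k-r-1$, and hence $N<k-r$. ∎

To minimize $c_1$ under $q-1$ delay bounds, take for $B_1$ the minimum of $c_1$ subject to the other constraints of LP (2). Then, for $k\ge q$, Algorithm 1 gives $k-q+1$ paths that obey every delay bound and cost no more than an optimal solution with $k$ paths.

For kRSP itself, the case $r=0$ of Corollary 11 gives the curve $1/\rho_1+1/\rho_2=1$, which passes through the ratio $(2,2)$ of [9]. The case $r=1$ recovers the guarantee of Sun et al.

We finish with the application to matchings.

**Corollary 12.** *Let a bipartite graph have profits $p:E\to[0,1]$ and $q$ nonnegative cost functions. Let $x$ be a fractional matching with $c_j(x)\le B_j$ for all $j$, and let all $\rho_j\ge1$. Then there is a matching $M$ with*

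$$c_j(M)\le\rho_jB_j\quad(j=1,\dots,q),\qquad p(M)\ge p(x)-\sum_{j=1}^q\frac1{\rho_j}.$$

*It can be found in polynomial time for fixed $q$. For every $q$ and every such $\rho$, the loss term is best possible. In particular, the optimal loss without violation is $q$.*

*Proof.* Put $S=\sum_{j=1}^q1/\rho_j$. Add an isolated edge with profit and costs 0. Choose its value in $[0,1)$ so that $k-S$ is an integer, where $k$ is the sum of all values of the extended $x$. If $k\le S$, then $p(x)\le S$ and the empty matching suffices.

Otherwise, direct the edges from one side of the graph to the other. Join $s$ to the first side and the second side to $t$ by edges with all costs 0. Then $x$ extends to a flow of value $k$ with unit capacities.

Introduce one more cost function $c_0$, equal to $1-p$ on the edges between the two sides and 0 elsewhere. Give it the budget $B_0=k-p(x)$ and the factor $\rho_0=1$. Theorem 9, applied with these $q+1$ costs, yields $\lfloor k-1-S\rfloor+1=k-S$ disjoint paths. Their middle edges form a matching $M$ with $c_j(M)\le\rho_jB_j$ and

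$$p(M)=|M|-c_0(M)\ge(k-S)-(k-p(x))=p(x)-S.$$

Deleting the added edge from $M$, if it is present, changes neither the profit nor the original costs.

For optimality, take $q$ vertex-disjoint edges of profit 1. Let the $j$th edge have $c_j$-cost 1 and all other costs 0, and put $B_j=1/\rho_j-\eta$ for small $\eta>0$. There is a feasible fractional matching of profit $S-q\eta$, while only the empty matching satisfies $c_j(M)\le\rho_jB_j$ for all $j$. ∎

## 5 Conclusion

We determined how many disjoint $st$-paths the flow LP guarantees, for any number of nonnegative cost functions and any factors on the budgets. With no violation, each budget after the first costs exactly one path in the worst case. The same rounding lemma gives the optimal additive loss for bipartite matching with several budgets.

Two questions remain open. Our algorithms are polynomial only for fixed $q$, and we do not know whether the same guarantee can be reached in time polynomial in $q$. Also, the proof relies on vertex potentials, so it does not settle whether Corollary 12 holds for non-bipartite matchings (with $x$ in the matching polytope) or for matroid intersection.

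## References

1. An, Y., Baker, M., Kuperberg, G., Shokrieh, F.: Canonical representatives for divisor classes on tropical curves and the matrix-tree theorem. Forum of Mathematics, Sigma 2, e24 (2014)
2. Anonymous: Linear additive loss in bipartite matching with strict budgets. Manuscript (2026), cited as described in [3]
3. Balasubramanian, S., Kalyanasundaram, B., Velauthapillai, M.: Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190 (2026)
4. Berger, A., Bonifaci, V., Grandoni, F., Schäfer, G.: Budgeted matching and budgeted matroid intersection via the gasoline puzzle. Mathematical Programming 128, 355–372 (2011)
5. Chekuri, C., Vondrák, J., Zenklusen, R.: Multi-budgeted matchings and matroid intersection via dependent rounding. In: SODA 2011, pp. 1080–1097 (2011)
6. Debreu, G.: Market equilibrium. Proceedings of the National Academy of Sciences 42, 876–878 (1956)
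7. Eilenberg, S., Montgomery, D.: Fixed point theorems for multi-valued transformations. American Journal of Mathematics 68, 214–222 (1946)
8. Grandoni, F., Ravi, R., Singh, M., Zenklusen, R.: New approaches to multi-objective optimization. Mathematical Programming 146, 525–554 (2014)
9. Guo, L.: Improved LP-rounding approximations for the k-disjoint restricted shortest paths problem. In: FAW 2014. LNCS, vol. 8497, pp. 94–104. Springer (2014)
10. Guo, L., Liao, K., Shen, H., Li, P.: Efficient approximation algorithms for computing k disjoint restricted shortest paths. arXiv:1504.05519 (2015)
11. Hatcher, A.: Algebraic Topology. Cambridge University Press (2002)
12. Stromquist, W., Woodall, D.R.: Sets on which several measures agree. Journal of Mathematical Analysis and Applications 108, 241–248 (1985)
13. Zhao, J., Tao, B., Xiao, M.: Exact algorithms for capacitated (p,q)-flexible s-t connectivity with nonlinear costs and multiple budgets. arXiv:2612.36151 (2026)
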